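\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\la}{\lambda}
\newcommand{\hF}{\widehat{\varrho}_F}
\newcommand{\hG}{\widehat{\varrho}_G}

\begin{document}
\title[ADMM and the quadrilateral identity]{Convergence of the ADMM with
variable step sizes via the quadrilateral identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The alternating direction method of multipliers (ADMM) with non-increasing
step sizes satisfies an energy estimate due to Bartels and Milicevic. This
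note obtains the estimate by one substitution into the identity that relates
the sides of a quadrilateral to its diagonals. A second substitution gives the
monotonicity of the residual, and both linear convergence results follow with
their original rates. We also show that the energy estimate needs a
compatibility condition on the initial pair, and we give a version that holds
for all initial pairs.
\end{abstract}

\maketitle

\section{Introduction}

Many nonsmooth convex problems have the form
\[
\inf_{u\in X} F(Bu)+G(u),
\]
where $F$ and $G$ are easy to treat separately but not together. The ADMM of
Glowinski and Marroco \cite{gm:75} and Gabay and Mercier \cite{gm:76} exploits
this by means of the augmented Lagrangian
\[
\cL_\tau(u,p;\la)=F(p)+G(u)+(\la,Bu-p)_Y+\frac{\tau}{2}\|Bu-p\|_Y^2 .
\]
Each iteration minimizes in $p$, minimizes in $u$, and corrects $\la$. Since a
good step size $\tau$ is rarely known in advance, one wants to change it along
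the way.

For a fixed step size, the decay of a weighted distance to a saddle-point is
classical, see \cite{glowinski:84} and \cite[Appendix A]{boyd:11}. He and Yuan
show in \cite{hy:15} that the residual decays monotonically, Deng and Yin give
conditions for linear convergence in \cite{dy:16}, and Kontogiorgis and Meyer
treat variable step sizes in \cite{km:98}. Bartels and Milicevic prove in
\cite[Thm.~3.7]{bm:17} an energy estimate for non-increasing step sizes that
keeps track of all coercivity terms, and they carry the results of
\cite{hy:15,dy:16} over to this setting. The energy estimate and the
monotonicity of the residual are obtained there by two separate computations
with difference quotients and discrete product rules. The second one also
involves second difference quotients and Young's inequality.

The shortest related arguments known to us concern the Douglas--Rachford
method, which corresponds to the ADMM by duality. Svaiter derives a one-step
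inequality for the distance in \cite{svaiter:11} and, in streamlined form, in
\cite[Lem.~3.1]{svaiter:18}. Lorenz and Tran-Dinh extend it to variable step
sizes in \cite[(16)]{lt:19}. Both use a chain of rearrangements in which the
coercivity terms are discarded, and neither chain addresses the monotonicity
of the residual. Closest to this note is an exact identity of Bauschke and
Moursi \cite[Thm.~2.7(iv)]{bm:16}. They derive it from an identity for the
Douglas--Rachford operator and two further expansions in Minty's
parametrization. It compares two orbits of that operator, and so covers both
distance and residual, but it requires a fixed step size.

In this note we observe that all of the algebra in these arguments is contained
in the elementary formula
\[
\|a-r\|^2+\|b-s\|^2=\|a-b\|^2+\|r-s\|^2+2(a-s,b-r).
\]
Let $(a,b)$ be the current error and $(r,s)$ the last increment of the pair
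$(\la,\tau Bu)$. Then the left-hand side measures the previous error, and each
of the three terms on the right is bounded below by one monotonicity
inequality. This is the entire proof of the energy estimate. The four vectors
are arbitrary, so the formula also applies to two consecutive iterations with
different step sizes, which proves the monotonicity of the residual. We need no
dual problem, resolvents, discrete calculus, or auxiliary parameters. The
formula is classical and the monotonicity inequalities are those of the earlier
proofs. Our contribution is the reduction to these two substitutions.

One point in the statement of \cite[Thm.~3.7]{bm:17} needs care. The algorithm
there admits every initial pair with $G(u^0)<\infty$, while the proof uses
$-B'\la^0\in\partial G(u^0)$ in the first step. Without this condition the
estimate can fail, see Example~\ref{ex:start}. Theorem~\ref{thm:conv} gives the
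estimate unchanged under this condition, and with a sharp correction term for
arbitrary initial pairs.

Section~\ref{sec:prelim} contains the notation and the identity. In
Section~\ref{sec:admm} we prove the convergence theorem
(Subsection~\ref{subsec:conv}), the monotonicity of the residual
(Subsection~\ref{subsec:mono}), and linear convergence
(Subsection~\ref{subsec:lin}). Section~\ref{sec:concl} sums up, and the appendix
supplies a standard estimate that is used only for the linear rates.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $X$ and $Y$ be real Hilbert spaces and let $B:X\to Y$ be bounded and linear
with adjoint $B'$. Norms and inner products without a subscript are those of
$Y$. The functionals $F:Y\to\R\cup\{+\infty\}$ and $G:X\to\R\cup\{+\infty\}$
are convex, proper, and lower semicontinuous. As in \cite{bm:17}, their
coercivity is measured by nonnegative functionals $\varrho_F$ and $\varrho_G$
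with
\begin{align*}
F(q)+(\mu,q'-q)+\varrho_F(q',q)&\le F(q')
 &&\text{for }\mu\in\partial F(q),\ q'\in Y,\\
G(v)+(\xi,v'-v)_X+\varrho_G(v',v)&\le G(v')
 &&\text{for }\xi\in\partial G(v),\ v'\in X.
\end{align*}
The zero functionals always qualify. We use these inequalities only for the
subgradients belonging to the saddle-point and to the iterates. We write
$\hF(q,q')=\varrho_F(q,q')+\varrho_F(q',q)$ and define $\hG$ likewise.

Adding two of the inequalities for $F$ gives
\begin{equation}\label{eq:F}
(\mu-\mu',q-q')\ge\hF(q,q')
\qquad\text{for }\mu\in\partial F(q),\ \mu'\in\partial F(q').
\end{equation}
We call $(v,\mu)\in X\times Y$ \emph{compatible} if $-B'\mu\in\partial G(v)$.
For two compatible pairs we get $-(\mu-\mu',B(v-v'))\ge\hG(v,v')$ in the same
way. Equivalently, for $\tau>0$,
\begin{equation}\label{eq:G}
\|(\mu-\mu')-\tau B(v-v')\|^2
\ge\|\mu-\mu'\|^2+\tau^2\|B(v-v')\|^2+2\tau\hG(v,v').
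\end{equation}

\subsection{Quadrilateral identity}

The quadrilateral with consecutive vertices $a,b,s,r$ has the diagonals $a-s$
and $b-r$. Their inner product is determined by the lengths of the sides.

\begin{lemma}[Quadrilateral identity]
For all $a,b,r,s\in Y$ we have
\begin{equation}\label{eq:Q}
\|a-r\|^2+\|b-s\|^2=\|a-b\|^2+\|r-s\|^2+2(a-s,b-r).
\end{equation}
\end{lemma}

\begin{proof}
Both sides equal $\|a\|^2+\|b\|^2+\|r\|^2+\|s\|^2-2(a,r)-2(b,s)$.
\end{proof}

\section{Alternating direction method of multipliers}\label{sec:admm}

\subsection{Saddle-points}

If $x$ minimizes $\phi+h$, with $\phi$ convex and proper and $h$
differentiable, then $-\nabla h(x)\in\partial\phi(x)$. To see this, compare $x$
with $x+t(y-x)$ and let $t\downarrow0$. A saddle-point $(u,p;\la)$ of
$\cL_\tau$ has $Bu=p$ by maximality in $\la$, so minimality in $p$ and in $u$
gives
\begin{equation}\label{eq:saddle}
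p=Bu,\qquad \la\in\partial F(p),\qquad (u,\la)\text{ is compatible}.
\end{equation}

\begin{assumption}
The functional $\cL_\tau$ has a saddle-point. We fix one and denote it by
$(u,p;\la)$.
\end{assumption}

\subsection{Algorithm and convergence}\label{subsec:conv}

We study the scheme \cite[Algorithm~3.4]{bm:17}. As there, the minimizers in
steps (1) and (2) are assumed to exist. They need not be unique.

\begin{algorithm}[ADMM with variable step sizes]\label{alg}
Let $(u^0,\la^0)\in X\times Y$ with $G(u^0)<\infty$. For $j=1,2,\dots$ pick
$\tau_j>0$ and proceed as follows.\\
(1) Let $p^j$ minimize $\cL_{\tau_j}(u^{j-1},\,\cdot\,;\la^{j-1})$.\\
(2) Let $u^j$ minimize $\cL_{\tau_j}(\,\cdot\,,p^j;\la^{j-1})$.\\
(3) Set $\la^j=\la^{j-1}+\tau_j(Bu^j-p^j)$.\\
(4) Set $r^j=\la^j-\la^{j-1}$, $s^j=\tau_jB(u^j-u^{j-1})$, and
$R_j^2=\|r^j\|^2+\|s^j\|^2$.
\end{algorithm}

In practice one stops once the residual $R_j$ is below a given positive
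tolerance.

\begin{lemma}[Optimality of the iterates]
For $j\ge1$ we have
\begin{equation}\label{eq:iter}
\tau_jp^j=\tau_jBu^j-r^j,\qquad \la^j-s^j\in\partial F(p^j),\qquad
(u^j,\la^j)\text{ is compatible}.
\end{equation}
\end{lemma}

\begin{proof}
The equation is step (3). By step (1), $\partial F(p^j)$ contains
$\la^{j-1}+\tau_j(Bu^{j-1}-p^j)=\la^j-s^j$. By step (2), $\partial G(u^j)$
contains $-B'(\la^{j-1}+\tau_j(Bu^j-p^j))=-B'\la^j$.
\end{proof}

With $\tau_0=\tau_1$ we define the distances and the initial defect
\begin{align*}
D_j^2&=\|\la^j-\la\|^2+\tau_j^2\|B(u^j-u)\|^2,\\
\eta&=\hG(u^0,u^1)+(\la^1-\la^0,B(u^1-u^0)).
\end{align*}
If $(u^0,\la^0)$ is compatible, then $\eta\le0$ by \eqref{eq:G}. In this case
the next theorem gives exactly the estimate of \cite[Thm.~3.7]{bm:17}.

\begin{theorem}[Convergence]\label{thm:conv}
Let $0<\tau_{j+1}\le\tau_j$ for all $j\ge1$. Then for all $J\ge1$
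\[
\frac12D_J^2+\sum_{j=1}^J\Bigl(\tau_j\bigl(\hG(u,u^j)+\hF(p,p^j)
+\hG(u^{j-1},u^j)\bigr)+\frac12R_j^2\Bigr)\le\frac12D_0^2+\tau_1\eta .
\]
Hence $R_j\to0$ for every initial pair, and the stopping test is met after
finitely many steps.
\end{theorem}

\begin{proof}
In \eqref{eq:Q} take
\[
a=\la^j-\la,\qquad b=\tau_jB(u^j-u),\qquad r=r^j,\qquad s=s^j .
\]
The left-hand side is
$\|\la^{j-1}-\la\|^2+\tau_j^2\|B(u^{j-1}-u)\|^2\le D_{j-1}^2$. By
\eqref{eq:saddle} and \eqref{eq:iter} the diagonals are
$a-s=(\la^j-s^j)-\la$ and $b-r=\tau_j(p^j-p)$. So \eqref{eq:F} applies to their
product and \eqref{eq:G} applies to $\|a-b\|^2$, which gives
\begin{equation}\label{eq:step}
D_{j-1}^2\ge D_j^2+2\tau_j\hG(u,u^j)+\|r^j-s^j\|^2+2\tau_j\hF(p,p^j).
\end{equation}
For $j\ge2$, \eqref{eq:G} also gives
$\|r^j-s^j\|^2\ge R_j^2+2\tau_j\hG(u^{j-1},u^j)$. For $j=1$ the two sides of
this inequality differ by $-2\tau_1\eta$, by the definition of $\eta$. Now sum
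over $j$.
\end{proof}

The term $\tau_1\eta$ cannot be omitted in general.

\begin{example}\label{ex:start}
Let $X=Y=\R$, $B=1$, $G(v)=v$, and let $F$ be the indicator functional of
$\{0\}$. Take $\varrho_F=\varrho_G=0$, $\tau_j=1$, and $u^0=\la^0=0$. All
hypotheses stated in \cite{bm:17} hold, and the saddle-point is $(0,0;-1)$. The
first step gives $p^1=0$ and $u^1=\la^1=-1$. Thus $D_0^2=D_1^2=1$, $R_1^2=2$,
and $\eta=1$, so that
\[
\tfrac12D_1^2+\tfrac12R_1^2=\tfrac32=\tfrac12D_0^2+\tau_1\eta>\tfrac12D_0^2 .
\]
\end{example}

\begin{remarks}
(1) No positive lower bound on the step sizes was used.\\
(2) Inequality \eqref{eq:step} holds for all $j\ge1$ and every initial pair.
Without the coercivity terms it is the ADMM form of the inequalities in
\cite[Lem.~3.1]{svaiter:18} and \cite[(16)]{lt:19}.\\
(3) The proof loses nothing. Suppose that the step size is constant, that $F$
and $G$ are differentiable, and that $\varrho_F$ and $\varrho_G$ are their
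Bregman distances, e.g.,
\[
\varrho_G(v',v)=G(v')-G(v)-(\nabla G(v),v'-v)_X .
\]
Then \eqref{eq:F} and \eqref{eq:G} are equalities, and so is the estimate of
Theorem~\ref{thm:conv}. Each of the three monotonicity inequalities used per
step accounts for one term of the statement.
\end{remarks}

\subsection{Monotonicity and sublinear rate}\label{subsec:mono}

Comparing an iterate with its predecessor instead of the saddle-point yields
\cite[Prop.~3.11]{bm:17}.

\begin{proposition}[Monotonicity of the residual]\label{prop:mono}
If $j\ge1$ and $\tau_{j+1}\le\tau_j$, then
\[
R_{j+1}^2+2\tau_{j+1}\bigl(\hG(u^j,u^{j+1})+\hF(p^j,p^{j+1})\bigr)\le R_j^2 .
\]
\end{proposition}

\begin{proof}
Let $\kappa=\tau_{j+1}/\tau_j\le1$, and in \eqref{eq:Q} take
\[
a=r^{j+1},\qquad b=s^{j+1},\qquad r=r^{j+1}-\kappa r^j,\qquad s=s^{j+1}-s^j .
\]
The left-hand side is $\kappa^2\|r^j\|^2+\|s^j\|^2\le R_j^2$. By
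\eqref{eq:iter} the diagonals are
\[
a-s=(\la^{j+1}-s^{j+1})-(\la^j-s^j),\qquad b-r=\tau_{j+1}(p^{j+1}-p^j).
\]
Apply \eqref{eq:F} to their product and \eqref{eq:G} to $\|a-b\|^2$, and drop
$\|r-s\|^2$.
\end{proof}

\begin{corollary}
For non-increasing step sizes we have $JR_J^2\le D_0^2+2\tau_1\eta$ for all
$J\ge1$, and $JR_J^2\to0$ as $J\to\infty$.
\end{corollary}

\begin{proof}
The sequence $(R_j^2)$ is non-increasing and its sum is at most
$D_0^2+2\tau_1\eta$. This gives the bound. As in \cite{davis:16}, it also gives
$JR_J^2\le2\sum_{j>J/2}R_j^2\to0$.
\end{proof}

\subsection{Linear convergence}\label{subsec:lin}

We now adopt the hypotheses of \cite[Subsection~3.4]{bm:17}. The functional $G$
is Fr\'echet differentiable, $\nabla G$ has Lipschitz constant $L_G$, and
$\varrho_G(v,v')\ge\alpha_G\|v-v'\|_X^2$ with $\alpha_G>0$. Moreover,
$\|Bv\|\le c_B\|v\|_X$ and $\|B'\mu\|_X\ge\alpha_B\|\mu\|$ with $\alpha_B>0$.
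The following theorem contains \cite[Thm.~3.14, Prop.~3.15]{bm:17}, with the
factors $\gamma_j$ found in their proofs.

\begin{theorem}[Linear convergence]\label{thm:lin}
Let $0<\underline\tau\le\tau_{j+1}\le\tau_j\le\overline\tau$ for all $j\ge1$,
and set
\[
K_j=\frac{L_G}{\alpha_B^2\tau_j}+\frac{c_B^2\tau_j}{2\alpha_G},\qquad
\gamma_j=\frac{K_j}{K_j+2}.
\]
Then $\sup_j\gamma_j<1$, and for every initial pair and all $j\ge1$
\[
D_j^2\le\gamma_jD_{j-1}^2,\qquad R_{j+1}^2\le\gamma_{j+1}R_j^2 .
\]
\end{theorem}

\begin{proof}
We may take for $\varrho_G$ the Bregman distance of $G$, which is the largest
admissible choice. Then $\hG(v,v')=(\nabla G(v)-\nabla G(v'),v-v')_X$. For
compatible pairs $(v,\mu)$ and $(v',\mu')$, Lemma~\ref{lem:coco} and strong
convexity give
\begin{gather*}
\alpha_B^2\|\mu-\mu'\|^2\le\|\nabla G(v)-\nabla G(v')\|_X^2\le L_G\,\hG(v,v'),\\
\|B(v-v')\|^2\le\frac{c_B^2}{2\alpha_G}\,\hG(v,v').
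\end{gather*}
Hence $D_j^2\le K_j\tau_j\hG(u,u^j)$ and
$R_{j+1}^2\le K_{j+1}\tau_{j+1}\hG(u^j,u^{j+1})$ for $j\ge1$. Inserting these
bounds into \eqref{eq:step} and Proposition~\ref{prop:mono} proves the two
estimates. The numbers $K_j$ are bounded because
$\tau_j\in[\underline\tau,\overline\tau]$, so $\sup_j\gamma_j<1$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The analysis of the ADMM with non-increasing step sizes comes down to the
following facts.
\begin{itemize}
\item An iterate and a saddle-point determine a quadrilateral, and
\eqref{eq:Q} for this quadrilateral gives the energy estimate.
\item Two consecutive iterates determine another one, and \eqref{eq:Q} gives
the monotonicity of the residual.
\item In both cases the change of the step size enters only through the
comparison of the left-hand side of \eqref{eq:Q} with $D_{j-1}^2$ or $R_j^2$.
\item An incompatible initial pair affects only the first summand of the
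energy estimate. Termination and the linear rates are unaffected.
\end{itemize}

\appendix
\section{Co-coercivity of the gradient}

The following estimate is due to Baillon and Haddad \cite{bh:77}. We reproduce
a textbook argument, cf.~\cite[Thm.~2.1.5]{nesterov:04}.

\begin{lemma}\label{lem:coco}
Let $G$ be convex and differentiable, and let $\nabla G$ have Lipschitz
constant $L_G>0$. For $v,w\in X$ and $g=\nabla G(v)-\nabla G(w)$ we have
$\|g\|_X^2\le L_G(g,v-w)_X$.
\end{lemma}

\begin{proof}
Let $z=v-g/L_G$. Convexity, and integration of $\nabla G$ along the segment
from $v$ to $z$, give
\[
G(w)+(\nabla G(w),z-w)_X\le G(z)
\le G(v)+(\nabla G(v),z-v)_X+\frac{L_G}{2}\|z-v\|_X^2 .
\]
Therefore $\|g\|_X^2/(2L_G)\le G(v)-G(w)-(\nabla G(w),v-w)_X$. Add the same
inequality with $v$ and $w$ interchanged.
\end{proof}

\end{document}
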